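# Scaling without shifting: a BFGS method for nonconvex analytic functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified scaling BFGS method of Sugasawa and Yabe both scales and shifts the gradient difference, and its convergence on nonconvex functions is derived from the shift. We ask whether scaling alone is enough. We use the spectral or the trace-preserving scaling factor, no shift, and Wolfe steps found by doubling and bisection from a short trial step. For every real analytic function with a bounded initial level set, the smallest of the first $K$ gradient norms is $O(K^{-1/m})$. The integer $m$ depends on the problem and is at most the degree for a polynomial. Convergence is R-linear if the iterates accumulate at a compact isolated set of minimizers near which the Polyak–Łojasiewicz inequality holds. For convex functions with bounded level sets, continuous differentiability and arbitrary Wolfe steps suffice for convergence of the function values. A variant keeps $\liminf\|\nabla f(x_k)\|=0$ in the analytic case and converges superlinearly if it accumulates at a nondegenerate minimizer. Analyticity cannot be weakened to smoothness: on one coercive $C^\infty$ function, Wolfe steps to the first minimizer on each line fail for every choice of scaling factors.

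*AMS* 2020 *Mathematics Subject Classification.* 65K05, 90C26, 90C53.

*Key words and phrases.* Nonconvex optimization, BFGS method, spectral scaling, real analytic function, global convergence.

## §1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

for a continuously differentiable function $f$ with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. A method of BFGS type solves $B_kd_k=-g_k$ and moves to $x_{k+1}=x_k+\alpha_kd_k$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, it then sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k},\qquad \hat y_k=y_k+\phi_ks_k. \tag{1.2}$$

We call $\gamma_k>0$ the scaling factor and $\phi_k\ge0$ the shift. The standard method has $\gamma_k=1$ and $\phi_k=0$.

Powell [16] proved that the standard method with Wolfe steps minimizes smooth convex functions. Explicit rates were given recently by Jin, Jiang and Mokhtari [8], Rodomanov [20] and Ding et al. [7]. This theory uses convexity and a Lipschitz gradient, which together bound $\|y_k\|^2/y_k^Ts_k$. Without convexity the method can fail, as shown by Dai [3, 4], Mascarenhas [12, 13] and Diao [6]. With exact line searches, there are positive nonconvex results for two variables when the first local minimizer is taken (Powell [18]), and for iterates that are assumed to converge (Pu and Yu [19]).

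The usual remedies change the direction of $y_k$ or discard it. Li and Fukushima introduced the shift in [10] and a rule for skipping updates in [11]. Scaling was introduced for a different purpose. To improve conditioning, Cheng and Li [2] proposed the spectral factor

$$\gamma_k^{CL}=\frac{y_k^Ts_k}{\|y_k\|^2},$$

and they proved convergence for uniformly convex functions. Sugasawa and Yabe [21] combined the two devices in (1.2). They studied a family of factors containing the spectral one, and a factor that reduces the trace of $B_k$. For each of their concrete factors, the nonconvex theorem relies on a shift proportional to $\|g_k\|$.

This raises a question: *once the update is scaled, is the shift still needed?* We answer it as follows, assuming throughout that the initial level set is bounded.

1. With the spectral or the trace-preserving factor and a suitable finite Wolfe search, no shift is needed if $f$ takes each value only finitely often on each line (Theorem 3.3). This covers real analytic functions and generic smooth functions, in every dimension.
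2. On these two classes the method has a polynomial rate (Theorem 3.6). It converges linearly near compact isolated sets of minimizers that satisfy the Polyak–Łojasiewicz inequality (Theorem 3.7).
3. For convex functions, any Wolfe steps may be used, and the gradient need only be continuous (Theorem 3.8).
4. A truncated factor, with a different trial step, gives global convergence on the class in item 1 and superlinear convergence at nondegenerate minimizers (Theorem 4.1).
5. Under our conditions on the steps, no scaling rule can replace the shift on all $C^\infty$ functions (Theorem 5.1).

As far as we know, nonconvex convergence in arbitrary dimension has not been shown before for a full-memory BFGS-type method that takes Wolfe steps, updates at every iteration and keeps $B_{k+1}s_k$ parallel to $y_k$.

Several ideas are borrowed. The potential function is that of Byrd and Nocedal [1]. We use it to show that vanishing steps force small gradients, a property that Powell [17] found for the Polak–Ribière method. That monotone steps vanish when $f$ is constant on no segment is classical [15, §14.1]. Analyticity as an obstacle to cycling examples is discussed in [13]. Our example adapts the octagon construction of Mascarenhas [12]; the point added here is that it defeats all scaling factors at once.

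Section 2 describes the method, and Section 3 analyzes its convergence. Section 4 treats the truncated factor. The example is in Section 5.

## §2. Scaling BFGS method without shift

From now on $\phi_k=0$. Put

$$a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad b_k=\gamma_k\frac{\|y_k\|^2}{y_k^Ts_k},$$

so that

$$\mathrm{Tr}(B_{k+1})=\mathrm{Tr}(B_k)-a_k+b_k. \tag{2.1}$$

In Section 3 we allow any scaling factor for which

$$\min\{1,a_k\}\le b_k\le\max\{1,a_k\}. \tag{2.2}$$

The choice $b_k=1$ is the spectral factor $\gamma_k^{CL}$. The choice $b_k=a_k$ preserves the trace. It is the limiting case $l=0$ of the factor (4.4) in [21], used here without a safeguard.

Fix $0<\sigma_1<\sigma_2<1$. The step size satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k, \tag{2.3}$$

$$g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k. \tag{2.4}$$

We also limit its freedom to jump over hills. Given a trial step $\beta_k>0$, we require

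$$f_{k+1}\le f(x_k+2^j\beta_kd_k)\le f_k\quad\text{for all integers } j\ge0 \text{ with } 2^j\beta_k\le\alpha_k. \tag{2.5}$$

This involves finitely many function values. In Section 3 the trial step satisfies

$$0<\beta_k\le\bar\beta\,\frac{|g_k^Td_k|}{\|d_k\|^2}, \tag{2.6}$$

where $\bar\beta>0$ is an arbitrary constant.

**[Algorithm of the unshifted scaling BFGS method]**

Step 0. Take $x_0\in R^n$ and a symmetric positive definite $B_0$, and put $k=0$.

Step 1. Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

Step 2. Choose $\beta_k>0$, find $\alpha_k$ satisfying (2.3)–(2.5), and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Choose $\gamma_k>0$ and compute $B_{k+1}$ from (1.2) with $\phi_k=0$.

Step 4. Increase $k$ by one and return to Step 1.

By (2.4),

$$y_k^Ts_k\ge(1-\sigma_2)|g_k^Ts_k|>0. \tag{2.7}$$

Hence every $B_k$ is positive definite and every $d_k$ is a descent direction.

Step 2 can be carried out by the doubling and bisection search of [9], with the comparison of function values used in [14, Algorithm 3.5]. Write $F(\alpha)=f(x_k+\alpha d_k)$.

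**[Procedure L]**

L0. Put $\alpha=\beta_k$, $\underline\alpha=0$ and $\overline\alpha=\infty$.

L1. If $\alpha$ violates (2.3) or $F(\alpha)>F(\underline\alpha)$, put $\overline\alpha=\alpha$. Otherwise, return $\alpha_k=\alpha$ if (2.4) holds, and put $\underline\alpha=\alpha$ if it does not.

L2. Put $\alpha=2\underline\alpha$ if $\overline\alpha=\infty$, and $\alpha=(\underline\alpha+\overline\alpha)/2$ otherwise. Go to L1.

**Lemma 2.1.** *If $f$ is continuously differentiable and bounded below, Procedure L terminates with a step satisfying* (2.3)–(2.5).

*Proof.* Doubling ends because (2.3) fails for large $\alpha$. Suppose that bisection never ends. Then $\underline\alpha$ and $\overline\alpha$ have a common limit $\alpha^*$. At all times $\underline\alpha$ satisfies (2.3) and $F'(\underline\alpha)<\sigma_2F'(0)$, and the values $F(\underline\alpha)$ do not increase. Either reason for rejecting $\overline\alpha$ therefore gives

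$$F(\overline\alpha)-F(\underline\alpha)>\sigma_1F'(0)(\overline\alpha-\underline\alpha).$$

In the limit $\sigma_1F'(0)\le F'(\alpha^*)\le\sigma_2F'(0)$, which is impossible because $F'(0)<0$.

Every number $2^j\beta_k\le\alpha_k$ with $j\ge0$ is either $\alpha_k$ or one of the values taken by $\underline\alpha$. This gives (2.5). □

## §3. Convergence analysis

We suppose that the algorithm does not stop, and we make the following assumption.

**Assumption A.** The function $f$ is continuously differentiable on $R^n$, and $\Omega=\{x\mid f(x)\le f_0\}$ is bounded.

Let $D$ be the diameter of $\Omega$, and put

$$\Delta_k=f_k-f_{k+1},\qquad w(p)=p-\ln p,\qquad \Psi(B)=\mathrm{Tr}(B)-\ln\det B.$$

The numbers $\Delta_k$ are positive and summable. Since $w\ge1$, we have $\Psi(B)\ge n$ for every positive definite $B$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

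The first lemma uses neither convexity nor a Lipschitz constant.

**Lemma 3.1.** *If* (2.2) *and* (2.4) *hold, then for every $K\ge1$*

$$\prod_{k=0}^{K-1}\frac{\|y_k\|}{\|g_k\|}\ \ge\ (1-\sigma_2)^K\,e^{-(\Psi(B_0)-n)/2}. \tag{3.1}$$

*In particular, $y_k\to0$ implies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* The vector $B_ks_k$ is parallel to $g_k$, so

$$s_k^TB_ks_k=a_k\frac{(g_k^Ts_k)^2}{\|g_k\|^2}.$$

The determinant formula for the BFGS update then gives

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\gamma_ky_k^Ts_k}{s_k^TB_ks_k}=\frac{b_k}{a_k}\left(\frac{y_k^Ts_k}{g_k^Ts_k}\right)^2\frac{\|g_k\|^2}{\|y_k\|^2}.$$

With (2.1) and (2.7) we obtain, for any $\gamma_k>0$,

$$\Psi(B_{k+1})-\Psi(B_k)\le w(b_k)-w(a_k)+2\ln\frac{\|y_k\|}{(1-\sigma_2)\|g_k\|}. \tag{3.2}$$

The function $w$ decreases on $(0,1]$ and increases on $[1,\infty)$, so (2.2) implies $w(b_k)\le w(a_k)$. Summing (3.2) and using $\Psi(B_K)\ge n$ proves (3.1).

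If $y_k\to0$ while $\inf\|g_k\|>0$, the geometric means of the ratios $\|y_k\|/\|g_k\|$ tend to zero. This contradicts (3.1). □

### 3.1. Global convergence

It remains to show that $y_k\to0$. The next assumption excludes long steps along a level surface.

**Assumption B.** No line contains infinitely many points of $\Omega$ at which $f$ has the same value.

**Lemma 3.2.** *Suppose that Assumptions A and B hold and that $\min\{\alpha_k,\beta_k\}\|d_k\|\to0$. Then $s_k\to0$, whatever the scaling factors.*

*Proof.* Suppose that $\|s_k\|\ge\varepsilon>0$ along a subsequence. Along it $\beta_k\|d_k\|\to0$, so the largest integer $J_k$ with $2^{J_k}\beta_k\le\alpha_k$ tends to infinity. The vectors $v_k=2^{J_k}\beta_kd_k$ have lengths in $[\varepsilon/2,D]$. After passing to a further subsequence, $x_k\to\bar x$ and $v_k\to v\ne0$.

Fix an integer $i\ge0$. By (2.5), $f_{k+1}\le f(x_k+2^{-i}v_k)\le f_k$ for large $k$ in the subsequence. Hence $f(\bar x+2^{-i}v)=\lim f_k$ for every $i$, contrary to Assumption B. □

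**Theorem 3.3.** *Suppose that Assumptions A and B hold and that the algorithm uses* (2.2) *and* (2.6). *Then $s_k\to0$ and*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (2.6) and (2.3),

$$\alpha_k\beta_k\|d_k\|^2\le\bar\beta|g_k^Ts_k|\le\frac{\bar\beta}{\sigma_1}\Delta_k\to0. \tag{3.3}$$

Thus Lemma 3.2 applies and $s_k\to0$. Since $g$ is uniformly continuous on $\Omega$, we get $y_k\to0$. Lemma 3.1 completes the proof. □

### 3.2. Rates of convergence

For a unit vector $v$, let $c_j(x,v)$ be the coefficient of $\tau^j$ in the Taylor expansion of $f(x+\tau v)$ at $\tau=0$. We use the following quantitative form of Assumption B.

**Assumption C.** There is an integer $m\ge2$ such that $f\in C^{m+1}(R^n)$ and, for every $x\in\Omega$ and every unit vector $v$, the numbers $c_1(x,v),\dots,c_m(x,v)$ are not all zero.

**Proposition 3.4.**

(i) *Assumptions A and C imply Assumption B.*

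(ii) *If $f$ is real analytic on $R^n$ and Assumption A holds, then Assumption C holds for some $m$. If $f$ is a polynomial, $m$ can be taken to be its degree.*

(iii) *Let $f\in C^{2n+1}(R^n)$. For Lebesgue almost every polynomial $q$ of degree at most $2n$, the function $f+q$ satisfies the condition in Assumption C with $m=2n$ at every $x\in R^n$.*

*Proof.* (i) Infinitely many collinear points of $\Omega$ with a common value accumulate at a point of $\Omega$. By Rolle's theorem, $c_1,\dots,c_m$ vanish there in the direction of the line.

(ii) If all $c_j(x,v)$ with $j\ge1$ vanish at some $x\in\Omega$, then $f$ is constant on a whole line, and $\Omega$ is unbounded. Hence the increasing open sets $\{(x,v)\mid c_j(x,v)\neq0\text{ for some }1\le j\le m\}$ cover the compact set $\Omega\times S^{n-1}$, and one of them contains it. For a polynomial, the coefficients beyond the degree vanish.

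(iii) Let $P$ be the space of these polynomials. Consider the $C^1$ map that sends $(q,x,v)\in P\times R^n\times S^{n-1}$ to the coefficients $(c_1,\dots,c_{2n})$ of $f+q$. Its derivative with respect to $q$ is onto, as the polynomials $(v^T(\cdot-x))^j$ show. Its zero set is therefore a $C^1$ manifold of dimension $\dim P-1$. The projection of this manifold to $P$ has measure zero. □

For iteration $k$, put $v=s_k/\|s_k\|$ and

$$N_k(\ell)=\max_{1\le j\le m}|c_j(x_k,v)|\,\ell^j .$$

Clearly

$$N_k(\lambda\ell)\le\lambda^mN_k(\ell)\qquad(\lambda\ge1). \tag{3.4}$$

The next lemma says that the decrease in $f$ controls the whole Taylor polynomial along the step.

**Lemma 3.5.** *Suppose that Assumptions A and C and condition* (2.6) *hold. Then*

$$c\|s_k\|^m\le N_k(\|s_k\|)\le C\Delta_k\qquad(k\ge0), \tag{3.5}$$

*where $c$ and $C$ depend only on $f$, $m$, $x_0$, $\sigma_1$ and $\bar\beta$.*

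*Proof.* By compactness, $\max_{1\le j\le m}|c_j|$ is bounded away from zero on $\Omega\times S^{n-1}$. Hence $N_k(\ell)\ge c\ell^m$ for $0\le\ell\le D$, which gives the first inequality. Taylor's theorem now yields

$$\Big|f(x_k+\tau v)-f_k-\sum_{j=1}^mc_j(x_k,v)\tau^j\Big|\le C\ell^{m+1}\le C\ell N_k(\ell)\qquad(0\le\tau\le\ell\le D). \tag{3.6}$$

A polynomial of degree at most $m$ without constant term is determined by its values at $1,2^{-1},\dots,2^{1-m}$. Its coefficients are therefore bounded by a constant times the largest absolute value at these points. Apply this to the Taylor polynomial in the variable $\tau/\ell$, and absorb the remainder (3.6). We find $\ell_0\in(0,D]$ such that

$$N_k(\ell)\le C\max_{0\le i<m}|f(x_k+2^{-i}\ell v)-f_k|\qquad(0<\ell\le\ell_0). \tag{3.7}$$

Let $\hat\ell=\min\{\|s_k\|,\ell_0\}$, so that $\|s_k\|\le(D/\ell_0)\hat\ell$. There are two cases.

Suppose first that $\hat\ell\le2^m\beta_k\|d_k\|$. Then (3.3) gives

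$$\|s_k\|^2\le C\alpha_k\beta_k\|d_k\|^2\le C\Delta_k.$$

This bounds the terms of $N_k(\|s_k\|)$ with $j\ge2$. The term with $j=1$ is $|g_k^Ts_k|\le\Delta_k/\sigma_1$.

Otherwise, let $\ell=2^J\beta_k\|d_k\|$, where $J$ is the largest integer for which $\ell\le\hat\ell$. Then $J\ge m$, so (2.5) applies at all the points in (3.7), and $N_k(\ell)\le C\Delta_k$. Since $\|s_k\|\le(2D/\ell_0)\ell$, the claim follows from (3.4). □

**Theorem 3.6.** *Suppose that Assumptions A and C hold and that the algorithm uses* (2.2) *and* (2.6). *Then*

$$\min_{0\le k<K}\|g_k\|\le\Big(\prod_{k=0}^{K-1}\|g_k\|\Big)^{1/K}\le CK^{-1/m}\qquad(K\ge1),$$

*where $C$ depends only on $f$, $m$, $x_0$, $B_0$, $\sigma_1$, $\sigma_2$ and $\bar\beta$. In particular, this holds for some $m$ whenever $f$ is real analytic on $R^n$ and $\Omega$ is bounded.*

*Proof.* The gradient is Lipschitz continuous on the convex hull of $\Omega$, so Lemma 3.5 gives $\|y_k\|\le C\Delta_k^{1/m}$. By (3.1) and the arithmetic–geometric mean inequality,

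$$\Big(\prod_{k<K}\|g_k\|\Big)^{1/K}\le C\Big(\prod_{k<K}\Delta_k\Big)^{1/(mK)}\le C\Big(\frac{f_0-\min f}{K}\Big)^{1/m}.\qquad\square$$

Near a set of minimizers the rate improves. The set may be a curved manifold, in which case $f$ is not even locally convex.

**Theorem 3.7.** *Suppose that the hypotheses of Theorem* 3.6 *hold. Let $S$ be a compact set on which $f$ has the constant value $f_*$. Assume that, for some $\mu>0$,*

$$0<\mu\,(f(x)-f_*)\le\|g(x)\|^2 \tag{3.8}$$

*for all $x\notin S$ in a neighborhood of $S$. If $\{x_k\}$ has an accumulation point in $S$, then it converges R-linearly to a point of $S$.*

*Proof.* In this proof the constants may depend on the run. The sequence is bounded and $s_k\to0$, so its accumulation points form a connected subset of $\{f=f_*\}$. By (3.8), $S$ is open and closed in that level surface. Hence $\mathrm{dist}(x_k,S)\to0$, and $\delta_k=f_k-f_*$ decreases to zero.

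Let $L$ be a Lipschitz constant of $g$ near $S$. The points of $S$ are local minimizers, so $g=0$ on $S$. For $x$ close to $S$ we therefore have $f_*\le f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L)$, that is,

$$\|g(x)\|^2\le2L(f(x)-f_*). \tag{3.9}$$

We now extend the step beyond $x_{k+1}$. Put

$$\lambda=(\delta_k/\Delta_k)^{1/m}\ge1,\qquad\ell=\lambda\|s_k\|.$$

By (3.4) and (3.5), $\ell^m\le C\delta_k$ and $N_k(\ell)\le C\delta_k$. For large $k$, the segment $\{x_k+\tau v\mid0\le\tau\le\ell\}$ is thus close to $S$. On it, (3.6) gives $f-f_*\le C\delta_k$, and (3.9) gives $\|g\|\le C\sqrt{\delta_k}$.

Let $\pi(\tau)$ be the Taylor polynomial of degree $m-1$ of $g(x_k+\tau v)$. Its error is $O(\tau^m)$, so $\|\pi\|\le C\sqrt{\delta_k}$ on $[0,\ell]$. Markov's inequality for polynomials gives $\|\pi'\|\le C\sqrt{\delta_k}/\ell$ there. Since $\|s_k\|^m\le C\delta_k/\lambda^m$, we obtain

$$\|y_k\|\le C\frac{\sqrt{\delta_k}}{\lambda}+C\|s_k\|^m\le C\sqrt{\delta_k}\Big(\frac{\Delta_k}{\delta_k}\Big)^{1/m}. \tag{3.10}$$

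Together with (3.8), this shows that $\|y_k\|/\|g_k\|\le C(\Delta_k/\delta_k)^{1/m}$ from some index $k_1$ on.

Apply Lemma 3.1 starting at $k_1$. The geometric mean of $\Delta_k/\delta_k$ over $k_1\le k<K$ is at least a constant $c>0$, and so is the arithmetic mean. Therefore

$$\delta_K=\delta_{k_1}\prod_{k=k_1}^{K-1}\Big(1-\frac{\Delta_k}{\delta_k}\Big)\le\delta_{k_1}e^{-c(K-k_1)}.$$

Finally, $\|s_k\|\le C\delta_k^{1/m}$ decays geometrically, so $\{x_k\}$ converges R-linearly. □

**Remark.** Let $\alpha_k$ be the first positive stationary point of $f(x_k+\alpha d_k)$. Then $f$ decreases, (2.4) holds, and (2.5) holds for arbitrarily small $\beta_k$. With such $\beta_k$, Lemma 3.2 applies directly and only the second case of Lemma 3.5 occurs. Theorems 3.3, 3.6 and 3.7 therefore hold for this exact search as well, even if (2.3) fails.

### 3.3. Convex functions

Under convexity, neither (2.5) nor Assumption B is needed.

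**Theorem 3.8.** *Suppose that Assumption A holds, $f$ is convex, the scaling factors satisfy* (2.2), *and the steps satisfy* (2.3) *and* (2.4). *Then $f_k\to\min f$.*

*If in addition $B_0=I$ and $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ on $R^n$ for some $\nu\in(0,1]$, then*

$$f_K-\min f\le L\Big(\frac{D}{1-\sigma_2}\Big)^{1+\nu}\Big(\frac{1+\nu}{\sigma_1K}\Big)^{\nu}\qquad(K\ge1). \tag{3.11}$$

*Proof.* By convexity and (2.3), the numbers $E_k=f_{k+1}-f_k-g_k^Ts_k$ satisfy $0\le E_k\le\Delta_k/\sigma_1\to0$. Let $(\bar x,\bar x')$ be an accumulation point of the pairs $(x_k,x_{k+1})$. The convex function $x\mapsto f(x)-g(\bar x)^Tx$ is minimal at $\bar x$, and it has the same value at $\bar x'$. Hence $g(\bar x')=g(\bar x)$, and it follows that $y_k\to0$.

By Lemma 3.1, $\liminf\|g_k\|=0$. The numbers $\delta_k=f_k-\min f$ decrease and satisfy $\delta_k\le D\|g_k\|$, so they tend to zero.

For the rate, put $p=1+1/\nu$. The function $x\mapsto f(x)-g_k^Tx$ is minimal at $x_k$ and has gradient $y_k$ at $x_{k+1}$. A step of length $(\|y_k\|/L)^{1/\nu}$ from $x_{k+1}$ along $-y_k$ shows that

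$$E_k\ge\frac{\nu}{1+\nu}L^{-1/\nu}\|y_k\|^p.$$

Now use (3.1), with $\Psi(I)=n$, and the arithmetic–geometric mean inequality:

$$K\,\frac{\sigma_1\nu}{1+\nu}L^{-1/\nu}\Big(\frac{1-\sigma_2}{D}\Big)^p\le\sum_{k<K}\frac{\Delta_k}{\delta_k^p}\le\int_{\delta_K}^\infty\frac{du}{u^p}=\nu\,\delta_K^{-1/\nu}.$$

This is (3.11). □

The bound (3.11) does not involve the dimension, and the method uses neither $L$ nor $\nu$.

## §4. A choice of $\gamma_k$ giving superlinear convergence

Sugasawa and Yabe [21] recover superlinear convergence by setting $\gamma_k=1$ when the gradient is below a fixed threshold. Their global argument then depends on the shift. We instead scale only when $\|y_k\|^2/y_k^Ts_k$ is large. With constants $M,\varrho>0$, we replace (2.2) and (2.6) by

$$\gamma_k=\min\Big\{1,\ \frac{M}{\|g_k\|}\gamma_k^{CL}\Big\},\qquad\beta_k=\min\Big\{1,\ \frac{\varrho}{(k+1)\|d_k\|}\Big\}. \tag{4.1}$$

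The update is the standard one whenever $\|y_k\|^2/y_k^Ts_k\le M/\|g_k\|$.

We use the following known facts; see [1], [5] and [21, Lemma 3.5 and Theorem 3.8]. Let $f\in C^3$, and suppose that the standard BFGS method with Wolfe steps converges to a stationary point $x^*$ with positive definite Hessian. Then $\sum\|x_k-x^*\|<\infty$ and $\{B_k^{-1}\}$ is bounded. If $\sigma_1<1/2$, the unit step satisfies (2.3) and (2.4) for large $k$. If it is eventually always taken, convergence is Q-superlinear.

**Theorem 4.1.** *Suppose that Assumptions A and B hold and that the algorithm uses* (4.1) *and Procedure L. Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Suppose also that $f\in C^3(R^n)$, that $\sigma_1<1/2$, and that some accumulation point $x^*$ is stationary with positive definite Hessian. Then $\gamma_k=\alpha_k=1$ for large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof.* Since $\beta_k\|d_k\|\to0$, Lemma 3.2 gives $s_k\to0$, and hence $y_k\to0$. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $b_k\le M/\varepsilon$ and

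$$\frac{\|y_k\|^2}{b_k}=\max\Big\{y_k^Ts_k,\ \frac{\|g_k\|\,\|y_k\|^2}{M}\Big\}\to0.$$

By (3.2) and $w(a_k)\ge1$,

$$\Psi(B_{k+1})-\Psi(B_k)\le\frac M\varepsilon-1+\ln\frac{\|y_k\|^2}{b_k(1-\sigma_2)^2\varepsilon^2}\to-\infty.$$

This contradicts $\Psi\ge n$ and proves the first assertion.

The point $x^*$ is isolated in its level surface, and the set of accumulation points is connected. Hence $x_k\to x^*$. Near $x^*$ the factor $\gamma_k^{CL}$ is bounded away from zero, so $\gamma_k=1$ for large $k$. The facts quoted above apply from then on.

Since $f_k$ decreases, $\|x_k-x^*\|\le C\|x_j-x^*\|$ for all large $j$ and all $k\ge j$. Therefore

$$(k+1)\|d_k\|\le Ck\|x_k-x^*\|\le C\sum_{j\ge k/2}\|x_j-x^*\|\to0.$$

Thus $\beta_k=1$ for large $k$, and Procedure L accepts its first trial. □

## §5. A smooth function on which every scaling fails

The next theorem shows that Assumption B cannot be omitted from Theorem 3.3, however the scaling factors are chosen. The idea of circling an octagon, with each gradient orthogonal to the two preceding steps, comes from Mascarenhas [12, 13].

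**Theorem 5.1.** *There are a coercive function $f\in C^\infty(R^3)$, a starting point and a positive definite initial matrix with the following property. Let the factors $\gamma_k>0$ be arbitrary, let $\phi_k=0$, and let each step end at the first local minimizer along the search direction. Then* (2.3)–(2.5) *hold for all $0<\sigma_1<\sigma_2<1$ and all $\beta_k>0$, but $\|g_k\|\ge1$ for every $k$.*

*Proof.* We number the iterations from a large index $k_0$. Identify $R^3$ with $\mathbb C\times R$, with coordinates $(\xi,z)$.

*Directions and gradients.* Put $\zeta=1+i$ and

$$p_k=\big(\zeta^k,(-1)^k\big),\qquad u_k=\big((4+2i)\bar\zeta^{-k},(-1)^k\big).$$

The numbers $\zeta$, $\bar\zeta$ and $-1$ are the roots of $X^3-X^2+2$. Hence any three consecutive vectors $p_k$ form a basis, and

$$p_{k+1}=p_k-2p_{k-2}. \tag{5.1}$$

From $u_k^Tp_{k-j}=\mathrm{Re}((4-2i)\zeta^{-j})+(-1)^j$ we get

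$$u_k^Tp_k=5,\qquad u_k^Tp_{k-1}=u_k^Tp_{k-2}=0,\qquad u_k^Tp_{k-3}=-\tfrac52. \tag{5.2}$$

Suppose that $g_k=u_k$ and

$$B_k^{-1}=\sum_{j=0}^2\lambda_jp_{k-j}p_{k-j}^T\quad\text{with all }\lambda_j>0. \tag{5.3}$$

Then $d_k=-5\lambda_0p_k$. If also $g_{k+1}=u_{k+1}$, the inverse form of (1.2) reads

$$B_{k+1}^{-1}=VB_k^{-1}V^T+\frac{s_ks_k^T}{\gamma_ky_k^Ts_k},\qquad V=I-\frac{s_ky_k^T}{y_k^Ts_k}=I+\tfrac15p_ky_k^T.$$

By (5.1) and (5.2),

$$Vp_k=0,\qquad Vp_{k-1}=p_{k-1},\qquad Vp_{k-2}=-\tfrac12p_{k+1}.$$

So (5.3) holds at $k+1$ for every $\gamma_k>0$. We choose the initial matrix of the form (5.3). It remains to construct points $x_k$ and a function with $g(x_k)=u_k$ such that the first minimizer from $x_k$ along $-p_k$ is $x_{k+1}$.

*The points.* Put $\omega=e^{i\pi/4}$, and let $\xi_k$ be the vertex of the wedge

$$W_k=\{\xi\in\mathbb C\mid\mathrm{Im}(\xi\omega^{-j})\le1+1/j\ \text{ for } j=k-1,k\}.$$

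Then $\xi_k\omega^{-k}\to\sqrt2-1+i$, and $\xi_{k+1}-\xi_k=-\ell_k\omega^k$ with real $\ell_k\to2(\sqrt2-1)$. Define

$$\tau_k=2^{-k/2}\ell_k,\qquad z_k=\sum_{j\ge k}(-1)^j\tau_j,\qquad x_k=(\xi_k,z_k).$$

We have $s_k=-\tau_kp_k$ and $z_k=O(2^{-k/2})$. The path spirals toward a regular octagon in the plane $z=0$, with vertices $v_r=\lim_jx_{8j+r}$. Indices of vertices are taken modulo 8.

Let $\Gamma_k=[x_{k-1},x_k]\cup[x_k,x_{k+1}]$. Its projection to $\mathbb C$ lies on the boundary of $W_k$. If $j\equiv k\pmod 8$ and $j\ne k$, the wedges $W_j$ and $W_k$ are nested and have parallel sides. Thus

$$\mathrm{dist}(\Gamma_j,\Gamma_k)\ge|1/j-1/k|\ge\max\{j^{-2},k^{-2}\}. \tag{5.4}$$

*The function.* By mollifying an indicator function, choose a smooth $\chi_k$ that equals one near $\Gamma_k$, vanishes at distance $k^{-2}/2$ or more from $\Gamma_k$, and has derivatives of order $j$ of size $O(k^{2j})$.

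Choose also eight smooth, compactly supported functions $\vartheta_r\ge0$, indexed modulo 8, with the following properties near the octagon. They depend only on $\arg\xi$ and sum to one. Each $\vartheta_r$ equals one near $v_r$. Between $v_r$ and $v_{r+1}$, the function $\vartheta_r$ is nonincreasing in the angle and $\vartheta_r+\vartheta_{r+1}=1$.

Finally, let $\Xi$ be smooth and coercive, and zero on an open ball containing the path. Put

$$q_k(x)=(4/5)^k+u_k^T(x-x_k)+2^{-k}\|x-x_k\|^2,$$

$$f=\Xi+z\sum_{r=0}^7(-1)^r\vartheta_r+\sum_{k\ge k_0}\chi_k\vartheta_k\,\big(q_k-(-1)^kz\big).$$

The polynomial $q_k-(-1)^kz$ has coefficients of size $O((4/5)^k)$. The series therefore converges uniformly with all its derivatives, and $f$ is smooth and coercive.

For $k\ge k_0$, with $k_0$ large, (5.4) shows that

$$f=\vartheta_kq_k+\vartheta_{k+1}q_{k+1}\quad\text{near }[x_k,x_{k+1}].$$

In particular $f=q_k$ near $x_k$, so $f(x_k)=(4/5)^k$ and $g(x_k)=u_k$.

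*The line searches.* Let a prime denote the derivative in $t$ along $x_k+ts_k$, where $0\le t<1$. For large $k$,

$$q_k'=-5\tau_k+2^{1-k}t\|s_k\|^2<0,\qquad q_{k+1}'=2^{-k}(t-1)\|s_k\|^2<0,$$

$$q_k-q_{k+1}=\tfrac15(4/5)^k+O(2^{-k/2})>0.$$

The angle increases along the segment, so $\vartheta_k'\le0$. Consequently

$$f'=\vartheta_kq_k'+\vartheta_{k+1}q_{k+1}'+\vartheta_k'(q_k-q_{k+1})<0.$$

Near $t=1$ we have $f=q_{k+1}$, which has a strict minimum on the line at $t=1$. Hence $x_{k+1}$ is the first local minimizer, and (2.4) and (2.5) hold. Moreover

$$f_k-f_{k+1}=\tfrac15(4/5)^k\ge5\tau_k=|g_k^Ts_k|,$$

which gives (2.3). Since $\|u_k\|\ge1$, the theorem follows. □

## §6. Conclusion

Normalizing the last term of the BFGS update forces the gradient to change, in geometric mean, by a fixed fraction of its length. With a Wolfe search that starts from a short step, this makes the shift unnecessary for real analytic and generic smooth functions with bounded level sets. For convex functions with bounded level sets it removes the need for a Lipschitz gradient. Under the same step conditions, no scaling replaces the shift on all smooth functions.

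For general analytic functions we have proved only $\liminf\|g_k\|=0$, and we do not claim that the exponent $1/m$ is sharp. Our argument does not cover the unscaled method, or the factors (4.2) of [21] with $t>0$, because these need not satisfy (2.2).
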